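# One Pass of Local Search with Random Restarts Is an Approximation Scheme for Dense Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo policy gradient method of Chen, Chen, Li, Ao and Wen replaces a binary objective $f$ by $f\circ T$, where the filter $T$ is one pass of local search. We ask what fraction of the cube this filter sends to near-optimal points. Consider any graph with $n$ vertices, $m$ edges and average degree $d$. We prove that one pass in random order, started from a uniformly random cut, ends within $\varepsilon m$ of the maximum cut with probability at least $\frac14\exp(-128n/(\varepsilon^2d))$. Plain local search with random restarts is therefore a polynomial-time approximation scheme on dense graphs. For every multilinear form of degree $k$, error $\varepsilon n^{k/2}\|f\|$ is reached with probability $\exp(-O_k(\varepsilon^{-2}))$. This exponent is sharp for quadratic forms, even when the search is continued to a local minimum. The guarantee fails for a fixed order and for objectives with lower-order terms. Adding $n$ auxiliary variables restores it for all polynomials of bounded degree.

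## 1 Introduction

Our subject is the problem
$$
\min_x\ f(x),\qquad \text{s.t.}\quad x\in\mathcal B_n=\{-1,1\}^n, \tag{1}
$$
where $f$ is a multilinear polynomial of bounded degree. MaxCut, quadratic binary optimization, MIMO detection and Max-$k$-SAT all have this form.

Dense instances of (1) can be approximated to any fixed accuracy by exhaustive sampling [2] or by matrix decompositions [3]. For MaxCut with error $\varepsilon n^2$, the best known dependence on the accuracy is $2^{O(1/\varepsilon^2)}$ [4, 5]. At average degree $d$, Fotakis, Lampis and Paschos [6] obtain relative error $\varepsilon$ in time $2^{O(n\log n/(\varepsilon^3d))}$. Convex hierarchies are subexponential as soon as $d\to\infty$ [7]. Bender and Krauthgamer [8] recently showed that a sample of $O(n/(\varepsilon^2d))$ vertices suffices to estimate the optimal value. All these schemes were designed for the purpose, and they use enumeration or convex programming.

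In practice it is far more common to draw a random point, improve it by single flips, and repeat. Much is known about how long such a descent takes [9], and less about where it ends. A locally optimal cut contains half of the edges. To our knowledge, no worst-case bound better than $2^{-\Theta(n)}$ was available for the probability that a restart is nearly optimal, even on dense graphs.

The same step appears inside learning methods. Policy gradient landscapes without it are studied in [11]. The Monte Carlo policy gradient method (MCPG) [1] trains a product distribution on the filtered objective $f\circ T$, where $T$ is one pass of local search. To analyze $T$, Lemma 2 of [1] substitutes a filter that minimizes over a randomly chosen neighborhood. A pass inspects $n+1$ points, and a random neighborhood of that size multiplies the volume of a sublevel set by at most $n+1$ in expectation. This leads to our question: *how much of the cube does the actual filter send to near-optimal points?*

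### 1.1 Our contributions

We answer the question for worst-case instances. The gain in volume can be exponential in $n$.

- **Amplification of weak policies.** Let $f$ be homogeneous, and let the starting point have a small independent bias $\rho$ toward any point $z$. One pass in random order recovers the value $f(z)$ up to an explicit error (Theorem 1). For MaxCut the error is $O(m/(\rho\sqrt d))$. No stability or planted structure is assumed.
- **An approximation scheme from random restarts.** A uniform start succeeds with probability $\exp(-O(n/(\varepsilon^2d)))$ on every graph (Theorem 2 and Corollary 1). After a simple lifting, the same filter handles every polynomial of bounded degree (Theorem 3).
- **A squared temperature range.** For MaxCut with large $d$, the global minimizers of the filtered MCPG loss are nearly optimal at all temperatures $\lambda\ll d^2$. Without the filter, the best product policy on a $d$-regular graph is uniform once $\lambda>d$ (Section 3.4).
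- **Matching obstructions.** The exponent $\varepsilon^{-2}$ is sharp for quadratic forms with real weights (Theorem 4), and the exponent $n/d$ is sharp for unweighted graphs (Proposition 2). Both bounds are unconditional and allow any number of further descent steps. Neither the random order nor homogeneity can be dropped (Proposition 3).

### 1.2 Comparison with Other Approximation Methods

The closest work is that of Mathieu and Schudy [4]. They build a cut greedily in random order, after enumerating all assignments of a random seed set. Their variant without enumeration uses a number of repetitions that is doubly exponential in a power of $1/\varepsilon$. A single greedy run has worst-case ratio $1/2$ [10].

Section 3.1 adapts the "fictitious cut" and the martingale of [4]. The monotonicity behind it is that of fictitious play in games with identical interests [14]. In local search there is no seed, and every decision is affected by all the unvisited coordinates. Our observation is that these coordinates can themselves serve as the seed. A bias of order $1/(\varepsilon\sqrt d)$ is enough, and the uniform distribution imitates such a bias with probability $\exp(-O(n/(\varepsilon^2d)))$. For MaxCut, local search thus attains the exponent that exhaustive search on the sample of [8] gives. We do not claim a better exponent than that.

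A biased starting point is the label advice of Ghoshal, Makarychev and Makarychev [12] and of Cohen-Addad et al. [13]. For a quadratic form with matrix $A$, the algorithm of [12] has error $\sqrt n\|A\|_F/\rho$. It solves a concave program that takes $\rho$ as an input. Theorem 1 achieves this error up to a constant factor, in linear time and without knowing $\rho$.

Doye and Wales [15] observed for atomic clusters that composing an energy with local minimization widens the useful range of temperatures. Section 3.4 proves a worst-case statement of this kind. The hard instance of Section 4.1 is a Hopfield model [16] with Gaussian patterns and one weakened binary pattern.

### 1.3 Organization

Section 2 defines the filter and the policies. Section 3 proves the guarantees, and Section 4 proves that they are tight. Section 5 lists what remains open.

## 2 Probabilistic model and filter function

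This section recalls the objects of [1] that we need and records a change of measure.

### 2.1 Objective functions

Write $f(x)=\sum_S\hat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$, and regard $f$ as a polynomial on $\mathbb R^n$. Put $f^*=\min_{\mathcal B_n}f$ and $\|f\|^2=\sum_S\hat f(S)^2$. We call $f$ a *form of degree $k$* if $\hat f(S)=0$ whenever $|S|\ne k$. For such a form, let $\partial_B=\prod_{i\in B}\partial_i$ and
$$
\sigma_\ell(f)=\sum_{|B|=k-\ell}\|\partial_Bf\|,\qquad 1\le \ell\le k-1 .
$$
Since $\sum_{|B|=k-\ell}\|\partial_Bf\|^2=\binom k\ell\|f\|^2$, the Cauchy–Schwarz inequality gives
$$
\sigma_\ell(f)\le 2^{k/2}n^{(k-\ell)/2}\|f\|. \tag{2}
$$

For a simple graph with $m\ge1$ edges, degrees $d_i$ and average degree $d=2m/n$, we take $f(x)=\sum_{\{i,j\}\in E}x_ix_j$. Then
$$
\operatorname{cut}(x)=\frac{m-f(x)}2,\qquad \sigma_1(f)=\sum_i\sqrt{d_i}\le n\sqrt d=\frac{2m}{\sqrt d}. \tag{3}
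$$
The symbol $C_k$ denotes a constant that depends only on $k$ and may change from line to line.

### 2.2 The filter function

**Definition 1** ([1, Algorithm 2]). Let $I=(i_1,\dots,i_n)$ be an ordering of the coordinates. Starting from $x$, visit $i_1,\dots,i_n$ in turn, and flip the visited coordinate if this strictly decreases $f$. The final point is $T_I(x)$.

Unless stated otherwise, $I$ is uniformly random and independent of $x$. A *descendant* of a point is any point reached from it by a sequence of single flips, possibly empty, none of which increases $f$.

### 2.3 Sampling policies

Let $U$ be the uniform distribution on $\mathcal B_n$. Up to an additive constant, the MCPG loss of a policy $p$ at temperature $\lambda>0$ is
$$
L_\lambda(p)=\mathbb E_{x\sim p}[f(T_I(x))]+\lambda\,\mathrm{KL}(p\,\|\,U). \tag{4}
$$
Its minimizer over all distributions is the filtered Gibbs distribution $\hat q_\lambda\propto e^{-f\circ T_I/\lambda}$. The implementation in [1] uses product policies whose marginals are clipped between $\alpha$ and $1-\alpha$, with $\alpha=0.2$.

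For $z\in\mathcal B_n$ and $0<\rho\le1$, let $p_{\rho z}$ be the product distribution with mean $\rho z$.

**Lemma 1.** *We have $\mathrm{KL}(p_{\rho z}\|U)\le n\rho^2$. For every event $\mathcal A$ determined by $(x,I)$, with $I$ either random or fixed,*
$$
\mathbb P_{x\sim U}(\mathcal A)\ge e^{-n\rho^2}\,\mathbb P_{x\sim p_{\rho z}}(\mathcal A)^2 .
$$

*Proof.* The density of $p_{\rho z}$ with respect to $U$ is $\prod_i(1+\rho z_ix_i)$. Its second moment under $U$ is $(1+\rho^2)^n\le e^{n\rho^2}$. Jensen's inequality gives the first claim, and Cauchy–Schwarz gives the second. ∎

## 3 Theoretical analysis

We attach to the pass a fractional trajectory that runs from $z$ to the output of the filter. We show that the true state stays close to a positive multiple of this trajectory, and deduce that $f$ barely increases along it. The other guarantees follow from this estimate.

### 3.1 An averaged trajectory

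Let $\xi\sim p_{\rho z}$. Generate the order by visiting coordinate $i$ at time $\tau_i$, where the $\tau_i$ are independent and uniform on $(0,1)$. Let $X(t)$ be the state at time $t$, so that $X(0)=\xi$ and $X(1)=T_I(\xi)$. Put $\chi_i(t)=\mathbf 1\{\tau_i>t\}$.

Let $b_i(t)\in\{-1,1\}$ be the value that a visit would give to coordinate $i$ in the state $X(t)$. Since $f$ is affine in each coordinate,
$$
b_i\,\partial_if(X)=-|\partial_if(X)|. \tag{5}
$$
Set $w(t)=\rho+(1-\rho)t$, so that $1-w=(1-\rho)(1-t)$. Define
$$
u_i(t)=\begin{cases}\dfrac1{w(t)}\Big(\rho z_i+(1-\rho)\displaystyle\int_0^tb_i(t')\,dt'\Big),&t<\tau_i,\\[2mm] X_i(t),&t\ge\tau_i,\end{cases}
\qquad\quad D(t)=X(t)-w(t)u(t).
$$
Then $u(t)\in[-1,1]^n$, $u(0)=z$ and $u(1)=T_I(\xi)$.

We use the following form of Dynkin's formula. Suppose that coordinate $i$ of an adapted process $Y$ moves with velocity $v_i$ before its visit, jumps by $J_i$ at the visit, and is constant afterwards. Here $v_i$ and $J_i$ are determined by the past, and $Y,v_i,J_i$ are bounded on compact subintervals of $[0,1)$. Given $\xi$ and the past, each unvisited coordinate is visited at rate $1/(1-t)$, and no two visits coincide. Hence, for every polynomial $G$, the function $\mathbb E\,G(Y(t))$ is locally absolutely continuous on $[0,1)$, and almost everywhere
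$$
\frac d{dt}\mathbb E\,G(Y)=\sum_i\mathbb E\Big[\chi_i\Big(v_i\,\partial_iG(Y)+\frac{G(Y+J_ie_i)-G(Y)}{1-t}\Big)\Big]. \tag{6}
$$

The coordinates of $D$ are dependent. The next lemma shows that they nevertheless obey the second-moment bounds of independent noise.

**Lemma 2.** *For every form $P$ of degree $\ell$ and every $t\in[0,1)$,*
$$
\mathbb E\,P(D(t))^2\le2^\ell\|P\|^2 .
$$

*Proof.* Let $N=D/(1-t)$. Before the visit to $i$,
$$
N_i=\frac1{1-t}\Big(\xi_i-\rho z_i-(1-\rho)\int_0^tb_i\Big).
$$
After the visit, $N_i=(1-\rho)X_i$ is constant. The jump and the velocity of $N_i$ are therefore
$$
J_i=(1-\rho)b_i-N_i,\qquad v_i=-\frac{J_i}{1-t}.
$$
Moreover, $(1-t)|J_i|\le(1-w)+|D_i|\le2$.

Apply (6) with $G=P^2$. Since $P(N+J_ie_i)=P(N)+J_i\partial_iP(N)$, the terms linear in $J_i$ cancel. With $V(t)=2/(1-t)^2$, we obtain
$$
\frac d{dt}\mathbb E\,P(N)^2=\sum_i\mathbb E\Big[\frac{\chi_iJ_i^2}{1-t}\,(\partial_iP(N))^2\Big]\le V'(t)\sum_i\mathbb E\,(\partial_iP(N))^2. \tag{7}
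$$

We prove $\mathbb E\,P(N)^2\le V^\ell\|P\|^2$ by induction on $\ell$. The case $\ell=0$ is trivial. For $\ell\ge1$, each $\partial_iP$ is a form of degree $\ell-1$, and $\sum_i\|\partial_iP\|^2=\ell\|P\|^2$. The right side of (7) is thus at most $(V^\ell)'\|P\|^2$. At time zero the variables $N_i=\xi_i-\rho z_i$ are independent and centered, with variance at most one. Hence $\mathbb E\,P(N(0))^2\le\|P\|^2\le V(0)^\ell\|P\|^2$, and integration completes the induction.

The lemma follows from $P(D)=(1-t)^\ell P(N)$. ∎

### 3.2 Amplification of a weak policy

**Theorem 1.** *Let $f$ be a form of degree $k\ge2$, let $z\in\mathcal B_n$ and let $0<\rho\le1$. For $\xi\sim p_{\rho z}$ and a random order $I$,*
$$
\mathbb E\,f(T_I(\xi))\le f(z)+4\sum_{\ell=1}^{k-1}(k-\ell)\Big(\frac{\sqrt2}\rho\Big)^{\ell}\sigma_\ell(f).
$$
*For $k=2$ the error term is $4\sqrt2\,\sigma_1(f)/\rho$.*

*Proof.* The coordinate $u_i$ has velocity $(1-\rho)(b_i-u_i)/w$ and jump $b_i-u_i$. Since $\frac{1-\rho}w+\frac1{1-t}=\frac1{w(1-t)}$, formula (6) gives
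$$
\frac d{dt}\mathbb E f(u)=\frac1{w(1-t)}\sum_i\mathbb E\big[\chi_i\,(b_i-u_i)\,\partial_if(u)\big].
$$
By homogeneity, $\partial_if(X/w)$ is a positive multiple of $\partial_if(X)$. Together with (5) and $|u_i|\le1$, this shows that $(b_i-u_i)\,\partial_if(X/w)\le0$. Subtract this nonpositive term, and use $|b_i-u_i|\le2$, the Cauchy–Schwarz inequality and $\mathbb E\chi_i=1-t$. The result is
$$
\frac d{dt}\mathbb E f(u)\le\frac2{w\sqrt{1-t}}\sum_i\big\|\partial_if(X/w)-\partial_if(u)\big\|_{L^2}. \tag{8}
$$

Now $X/w=D/w+u$. Expand $\partial_if$ around $D/w$. The terms of top degree in $u$ sum to $\partial_if(u)$, so
$$
\partial_if(X/w)-\partial_if(u)=\sum_{\ell=1}^{k-1}w^{-\ell}\sum_{B\ni i,\ |B|=k-\ell}u^{B\setminus\{i\}}\,\partial_Bf(D).
$$
Here $|u^{B\setminus\{i\}}|\le1$, and $\partial_Bf$ is a deterministic form of degree $\ell$. Each set $B$ occurs for $k-\ell$ values of $i$. By Lemma 2, the sum in (8) is at most $\sum_\ell(k-\ell)(\sqrt2/w)^\ell\sigma_\ell(f)$.

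The function $w^{-\ell-1}$ is nonincreasing and $(1-t)^{-1/2}$ is increasing. Chebyshev's integral inequality therefore gives
$$
\int_0^1\frac{dt}{w^{\ell+1}\sqrt{1-t}}\le2\int_0^1\frac{dt}{w^{\ell+1}}\le\frac2{\rho^{\ell-1}}\int_0^1\frac{dt}{w^2}=\frac2{\rho^\ell}.
$$
Integrate (8) and let $t\to1$. By bounded convergence, $\mathbb Ef(u(t))\to\mathbb Ef(T_I(\xi))$. ∎

The theorem concerns values only. The output need not be close to $z$.

### 3.3 Volume of the near-optimal set

By Lemma 1, a weak bias can be removed at a small cost in probability.

**Theorem 2.** *Let $f$ be a form of degree $k\ge2$, let $s\ge1$, and put $\Delta=C_kn^{k/2}\|f\|/\sqrt s$ for a suitable constant $C_k$. For $x\sim U$ the following hold.*

1. *With a random order, $\mathbb P\big(f(T_I(x))\le f^*+\Delta\big)\ge\frac14e^{-s}$.*
2. *For $0<\delta<1$, all but a $\delta$ fraction of the orders $I$ satisfy $\mathbb P_x\big(f(T_I(x))\le f^*+\Delta/\delta\big)\ge\frac14e^{-s}$.*

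*Proof.* Let $z$ be a minimizer of $f$. If $s>n$, the event $x=z$ already has probability $2^{-n}\ge e^{-s}$.

Otherwise take $\rho=\sqrt{s/n}$. By (2),
$$
\rho^{-\ell}\sigma_\ell(f)\le2^{k/2}n^{k/2}s^{-\ell/2}\|f\|\le 2^{k/2}n^{k/2}\|f\|/\sqrt s .
$$
For a suitable $C_k$, Theorem 1 shows that the nonnegative variable $f(T_I(\xi))-f^*$ has mean at most $\Delta/2$. It is thus at most $\Delta$ with probability at least $1/2$, and Lemma 1 gives part 1.

By Markov's inequality, the conditional mean given $I$ is at most $\Delta/(2\delta)$ for all but a $\delta$ fraction of the orders. For each such order, the same two steps give part 2. ∎

**Corollary 1.** *For every graph, every $\varepsilon>0$, and $x\sim U$,*
$$
\mathbb P\big(\operatorname{cut}(T_I(x))\ge\operatorname{MaxCut}-\varepsilon m\big)\ \ge\ \frac14\exp\Big(-\frac{128\,n}{\varepsilon^2d}\Big).
$$

*Proof.* Let $z$ be a maximum cut and put $\rho^2=128/(\varepsilon^2d)$. If $\rho>1$, the event $x=z$ suffices. Otherwise, Theorem 1 and (3) bound the expected loss in the cut under $p_{\rho z}$ by $4\sqrt2\,m/(\rho\sqrt d)=\varepsilon m/2$. Apply Markov's inequality and Lemma 1. ∎

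A pass takes $O(n+m)$ operations, and $\operatorname{MaxCut}\ge m/2$. The best of $\exp(O(n/(\varepsilon^2d)))$ restarts is therefore a $(1-\varepsilon)$-approximation with probability $0.99$. For $d=\Omega(n)$, the number of restarts does not depend on $n$.

Part 2 of Theorem 2 allows all restarts to share one random order. The guarantee also covers the first epoch of MCPG with uniform starting points and the uniform initial policy, because the Metropolis steps then preserve $U$.

### 3.4 Consequences for the probabilistic model

We next compare the minimizers of (4) with the weak policy $p_{\rho z}$.

**Proposition 1.** *Let $f\neq0$ be a quadratic form, $\sigma=\sigma_1(f)$ and $0\le\alpha<1/2$. For each order $I$, let $p_I$ minimize (4) over the product distributions with marginals in $[\alpha,1-\alpha]$. Then*
$$
\mathbb E_I\,\mathbb E_{x\sim p_I}f(T_I(x))\le f^*+\frac{6\sigma}{1-2\alpha}+7(\lambda n\sigma^2)^{1/3}.
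$$
*The same bound, with $\alpha=0$, holds for $p_I=\hat q_\lambda$.*

*Proof.* Let $z$ be a minimizer of $f$ and put $\rho=\min\{1-2\alpha,(\sigma/(\lambda n))^{1/3}\}$. The policy $p_{\rho z}$ is admissible, so
$$
\mathbb E_{p_I}f(T_I(x))\le L_\lambda(p_I)\le L_\lambda(p_{\rho z}).
$$
By Theorem 1 and Lemma 1, the average of the right side over $I$ is at most $f^*+4\sqrt2\,\sigma/\rho+\lambda n\rho^2$. Substituting $\rho$ gives the claim. ∎

For MaxCut with fixed $\alpha$, the error is $O\big(d^{-1/2}+(\lambda/d^2)^{1/3}\big)\,m$.

The unfiltered model behaves differently in two ways. A product policy with mean $v$ has expected value $f(v)$. Clipping forces $f(v)\ge(1-2\alpha)^2f^*$, which is $0.36f^*$ for $\alpha=0.2$. Also, on a $d$-regular graph $f(v)\ge-d\|v\|^2/2$, while the KL divergence is at least $\|v\|^2/2$. The uniform policy is therefore the unique product minimizer as soon as $\lambda>d$.

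### 3.5 Extension to problems with lower-order terms

Let $f=f_0+f_1+\dots+f_k$, where $f_j$ is a form of degree $j$. Put
$$
\|f\|_*=\sum_{j=1}^kn^{j/2}\|f_j\| .
$$
By Cauchy–Schwarz, $\sum_{j\ge1}|f_j(x)|\le\|f\|_*$ on $\mathcal B_n$. Proposition 3 below shows that the filter can fail on such an objective. We repair this by spreading a homogenizing variable over $n$ new coordinates.

Let $K$ be the even member of $\{k,k+1\}$, and assume $n\ge4K$. For $y\in\mathcal B_n$, define $\kappa_j(y)=\binom nj^{-1}\sum_{|S|=j}y^S$. This value depends only on $\sum_iy_i$, so it is cheap to maintain. Set
$$
F(x,y)=\sum_{j=1}^kf_j(x)\,\kappa_{K-j}(y)-\Lambda\,\kappa_K(y),\qquad\Lambda=K4^{K-1}\|f\|_* .
$$
This is a form of degree $K$ in $2n$ variables. Decode $(x,y)$ as $x$ if $\sum_iy_i\ge0$, and as $-x$ otherwise.

**Theorem 3.** *Run one pass for $F$ in random order from a uniform point of $\mathcal B_{2n}$, and let $\tilde x$ be the decoded output. For every $s\ge1$,*
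$$
\mathbb P\big(f(\tilde x)\le f^*+C_k\|f\|_*/\sqrt s\big)\ge\tfrac14e^{-s}.
$$

*Proof.* Suppose that a fraction $\nu\le1/2$ of the entries of $y$ are negative. The quantity $1-\kappa_j(y)$ is twice the probability that $j$ entries drawn without replacement include an odd number of negative ones. Hence $0\le1-\kappa_j(y)\le2K\nu$ for $j\le K$.

Consider the event that only the first of $K$ draws is negative. Each later draw is positive with conditional probability at least $(n/2-K)/n\ge1/4$, so $1-\kappa_K(y)\ge2\nu4^{1-K}$. Consequently
$$
F(x,y)-F(x,\mathbf 1)\ge-2K\nu\|f\|_*+2\nu4^{1-K}\Lambda=0 .
$$

We also have $F(x,\mathbf 1)=f(x)-f_0-\Lambda$ and $F(-x,-y)=F(x,y)$. It follows that $F^*=f^*-f_0-\Lambda$, and that every pair $(x,y)$ decodes to a point $\tilde x$ with
$$
f(\tilde x)-f^*\le F(x,y)-F^* .
$$
Finally, $\|\kappa_j\|=\binom nj^{-1/2}\le(K/n)^{j/2}$ gives $(2n)^{K/2}\|F\|\le C_k\|f\|_*$. Apply Theorem 2 to $F$. ∎

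As an example, let $f$ count the violated clauses among $m$ distinct clauses of length at most $k$. Then $\sum_S|\hat f(S)|\le m$ and $|\hat f(S)|\le C_kn^{k-|S|}$, so $\|f\|_*\le C_k\sqrt{n^km}$. For $0<\varepsilon\le1$, one restart has error at most $\varepsilon m$ with probability at least $\frac14\exp(-C_kn^k/(\varepsilon^2m))$. For fixed $\varepsilon$, the resulting scheme is subexponential throughout the range $m=\omega(n^{k-1})$ reached by convex hierarchies in [7].

## 4 Tightness of the guarantees

We treat the dependence on the accuracy first, then the dependence on the degree, and then the two hypotheses of Theorem 2. The following standard inequalities are used. In the first two, $G$ is a standard Gaussian vector.

- **(a)** If $Z$ is an $L$-Lipschitz function of $G$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2L^2)}$ [17, Theorem 5.6].
- **(b)** If $A$ is symmetric with zero diagonal, then $\mathbb P(G^\top AG>2\|A\|_F\sqrt t+2\|A\|_{\rm op}t)\le e^{-t}$ [17, Example 2.12].
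- **(c)** For independent $g_i$, independent uniform signs $\epsilon_i$ and a class of functions $\phi$, symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12] give
$$
\mathbb E\sup_\phi\Big|\sum_i\big(|\phi(g_i)|-\mathbb E|\phi(g_i)|\big)\Big|\le4\,\mathbb E\sup_\phi\Big|\sum_i\epsilon_i\phi(g_i)\Big| .
$$
- **(d)** A sum of at most $n$ signs, independent or drawn without replacement, falls below its mean by $t$ with probability at most $e^{-t^2/(2n)}$. The same holds for the upper tail [19].
- **(e)** The empirical distribution function of $N$ independent uniform variables on $(0,1)$ deviates somewhere from the identity by more than $t$ with probability at most $2e^{-2Nt^2}$ [20].

### 4.1 Dependence on the accuracy

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^r$, let $\beta=3/4$, and define
$$
f(x)=-\sum_{i<j}\big(\langle g_i,g_j\rangle+\beta\big)x_ix_j . \tag{9}
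$$
Write
$$
H(x)=\sum_ix_ig_i,\qquad M(x)=\sum_ix_i,\qquad \mathcal E(x)=\|H(x)\|^2+\beta M(x)^2 .
$$
Then $f+\mathcal E/2$ is constant on $\mathcal B_n$. The choice $2/\pi<\beta<1$ makes $M$ the better direction in the end, but the slower one to grow during a pass.

Put $a=\sqrt{2/\pi}$ and $\psi(\gamma)=\mathbb E|Z+\gamma|$ for a standard normal $Z$. Then
$$
a\le\psi(\gamma)\le a(1+\gamma^2/2),\qquad|\psi'(\gamma)|\le a|\gamma| . \tag{10}
$$

Fix an order and relabel the coordinates so that it is $1,\dots,n$. Let $\xi\sim U$ be the starting point. Set $\eta=10^{-10}$ and $L=\lfloor\eta\sqrt{nr}/4\rfloor$. We assume $r\le c_0n$ for a sufficiently small absolute constant $c_0$, so that $L/r$ exceeds any prescribed constant. Split the coordinates into consecutive blocks with lengths in $[L,2L]$.

A block $B$ of length $\ell$ is *good* if the following three conditions hold.

- **(G1)** $\big|\sum_{i\in B}|\langle g_i,\omega\rangle+\gamma|-\ell\psi(\gamma)\big|\le\eta\ell$ for all unit vectors $\omega$ and all $|\gamma|\le1$.
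- **(G2)** $\sum_{i\in B}\|g_i\|^2\le4\ell^2$, and $\sum_{i\in B}\big|\sum_{j\in B,\,j<i}c_j\langle g_i,g_j\rangle\big|\le4\ell^2$ for all $c\in\{-1,1\}^B$.
- **(G3)** $\|\sum_{i\in B}\xi_ig_i\|\le\eta\ell$ and $|\sum_{i\in B}\xi_i|\le\eta\ell$.

**Lemma 3.** *With probability at least $1-4e^{-r/80000}$ over $(g,\xi)$, every block is good, $\|H(\xi)\|\ge\sqrt{nr}/2$ and $|M(\xi)|\le\sqrt{nr}/200$.*

*Proof.* By (c), the supremum of the left side of (G1) has mean at most $4(\sqrt{\ell r}+\sqrt\ell)\le\eta\ell/2$. This supremum is a $\sqrt\ell$-Lipschitz function of $G=(g_i)_{i\in B}$. By (a), condition (G1) fails with probability at most $e^{-\eta^2\ell/8}$.

Since $r\le\ell$, inequality (a) gives $\|G\|\le2\ell$ except with probability $e^{-\ell^2/2}$. For fixed sign vectors $c,c'$, the sum $\sum_{j<i}c'_ic_j\langle g_i,g_j\rangle$ equals $G^\top AG$ with $\|A\|_F\le\ell\sqrt r/2$ and $\|A\|_{\rm op}\le\ell/2$. By (b) with $t=2\ell$, it exceeds $4\ell^2$ with probability at most $e^{-2\ell}$. A union bound over the $4^\ell$ pairs shows that the second half of (G2) fails with probability at most $e^{-\ell/2}$.

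By (a) and (d), condition (G3) fails with probability at most $3e^{-\eta^2\ell/8}$.

Because $L\ge\eta\sqrt n/8$, there are at most $n/L\le64L/\eta^2$ blocks. Some block is therefore bad with probability at most $384\eta^{-2}Le^{-\eta^2L/8}$. This is at most $e^{-r}$ when $L/r$ is large enough.

Finally, $\|H(\xi)\|^2/n$ is chi-squared with $r$ degrees of freedom. By the Chernoff bound, it is below $r/4$ with probability at most $(e^{3/4}/4)^{r/2}\le e^{-r/4}$. By (d), the bound on $M(\xi)$ fails with probability at most $2e^{-r/80000}$. ∎

The rest of the analysis of the pass is deterministic.

**Lemma 4.** *On the event of Lemma 3, every descendant $x$ of $T_I(\xi)$ satisfies $f(x)\ge f^*+n^2/20$.*

*Proof.* 1) *The pass.* Let $H$ and $M$ be the current values at the start of a block $B$ of length $\ell$, and let $R=\|H\|$. Assume inductively that
$$
R\ge\sqrt{nr}/2,\qquad|M|\le R/100 . \tag{11}
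$$
This holds for the first block, and it implies $\ell\le\eta R$. Put $\omega=H/R$ and $\gamma=\beta M/R$, so that $|\gamma|\le0.0075$.

Let $y_i$ be the value given to $i\in B$. At the visit to $i$, we have $-\partial_if=R(\langle g_i,\omega\rangle+\gamma)+\zeta_i$, where
$$
\zeta_i=\sum_{j\in B,\,j<i}(y_j-\xi_j)\big(\langle g_i,g_j\rangle+\beta\big)-\xi_i\big(\|g_i\|^2+\beta\big).
$$
By (G2), $\sum_{i\in B}|\zeta_i|\le8\ell^2+4\ell^2+\beta\ell^2\le13\ell^2$. By (5),
$$
y_i\big(\langle g_i,\omega\rangle+\gamma\big)\ge|\langle g_i,\omega\rangle+\gamma|-2|\zeta_i|/R .
$$

Let $h=\ell^{-1}\sum_By_i\langle g_i,\omega\rangle$ and $\bar y=\ell^{-1}\sum_By_i$. The last inequality and the two sides of (G1) yield
$$
h+\gamma\bar y\ge\psi(\gamma)-27\eta,\qquad h+\gamma'\bar y\le\psi(\gamma')+\eta\quad\text{for all }|\gamma'|\le1 .
$$
Subtract these with $\gamma'=\gamma\pm\sqrt\eta$ and use (10). This gives
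$$
|\bar y|\le a|\gamma|+29\sqrt\eta\le0.0063,\qquad h\ge a-27\eta-|\gamma\bar y|\ge0.797 .
$$
By (G3), during the block $\langle H,\omega\rangle$ grows by at least $0.79\ell$, and hence so does $\|H\|$. Meanwhile $|M|$ grows by at most $0.007\ell$. Thus (11) persists. At the end of the pass,
$$
\|H\|\ge0.79n,\qquad |M|\le\sqrt{nr}/200+0.007n<n/2,\qquad \mathcal E\ge0.62n^2 .
$$

2) *The barrier.* Let $x\in\mathcal B_n$ and $\bar x=M(x)/n$, and suppose that $|\bar x|\le0.6$. Summing (G1) over the blocks gives $\|H(x)\|/n+\gamma\bar x\le\psi(\gamma)+\eta$ for all $|\gamma|\le1$. With $\gamma=\bar x/a$, inequality (10) gives $\|H(x)\|/n\le a-\bar x^2/(2a)+\eta$. Hence
$$
\frac{\mathcal E(x)}{n^2}\le\frac2\pi-\frac{\bar x^2}4+\frac{\pi\bar x^4}8+2\eta .
$$
The right side is convex in $\bar x^2$. Checking the endpoints shows that it is at most $0.64$ for $|\bar x|\le0.6$, and at most $0.6$ for $0.5\le|\bar x|\le0.6$.

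Every descendant has $\mathcal E\ge0.62n^2$, and a flip changes $\bar x$ by $2/n\le0.1$. No descendant can therefore reach $|\bar x|\ge0.5$, and all of them have $\mathcal E\le0.64n^2$. Since $\mathcal E(\mathbf 1)\ge0.75n^2$, the gap in $f$ is at least $0.055n^2$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that, whenever $1\le s\le cn$, some quadratic form $f\ne0$ on $\mathcal B_n$ has the following property. With probability at least $1-e^{-s}$ over $x\sim U$ and a random order, every descendant $y$ of $T_I(x)$ satisfies*
$$
f(y)\ge f^*+c\,n\|f\|/\sqrt s .
$$

*Proof.* Take (9) with $r=\lceil80000(s+3)\rceil$, which is at most $c_0n$ if $c$ is small. Lemmas 3 and 4 apply to each fixed order. Averaged over $g$, the probability over $(x,I)$ that some descendant has gap below $n^2/20$ is thus at most $4e^{-s-3}$. By Markov's inequality, this probability is at most $12e^{-s-3}\le e^{-s}$ for a set of $g$ of measure at least $2/3$.

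Moreover, $\mathbb E\|f\|^2=\binom n2(r+\beta^2)\le n^2r$, so $\|f\|^2\le2n^2r$ with probability at least $1/2$. Choose $g$ with both properties. Then $n^2/20\ge n\|f\|/(20\sqrt{2r})$, and $r=O(s)$. ∎

Theorems 2 and 4 answer our question for quadratic forms. There are absolute constants $C,c'>0$ such that, for $C/\sqrt n\le\varepsilon\le c'$,
$$
\inf_f\ \mathbb P_{x\sim U,\,I}\big(f(T_I(x))\le f^*+\varepsilon n\|f\|\big)=\exp\big(-\Theta(\varepsilon^{-2})\big).
$$
The same formula holds if the pass is followed by any amount of further descent.

### 4.2 Dependence on the degree

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For every $q\ge1$ and every multiple $n$ of $8q$, there is a bipartite $d$-regular graph on $n$ vertices, with $d=3q$, on which, with probability at least $1-e^{-cn/d}$ over $x\sim U$ and $I$, no descendant of $T_I(x)$ cuts more than $(1-c)m$ edges.*

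*Proof.* Replace each vertex $v\in\{0,1\}^3$ of the cube graph by a class of $q$ vertices, and each edge by a complete bipartite graph. The assignment $z_v=(-1)^{v_1+v_2}$ cuts two thirds of the edges at every vertex. It is thus a strict local optimum. We claim that a pass ends at $z$ with probability at least an absolute constant $p_0>0$.

For bounded $q$, the event $x=z$ suffices, so let $q$ be large. Use the visiting times $\tau_i$ of Section 3.1. Let $Y_v(t)$ be $z_v$ times the sum of the current signs in class $v$. A visit in class $v$ produces $z_v$ whenever
$$
Y_{v\oplus e_1}+Y_{v\oplus e_2}>Y_{v\oplus e_3}. \tag{12}
$$

By the central limit theorem, all eight values $Y_v(0)$ lie in $[9\sqrt q,11\sqrt q]$ with probability bounded below by a positive constant. Condition on such a start. Class $v$ then has $n_v=(q-Y_v(0))/2\le q/2$ vertices that disagree with $z$. Let $W_v(t)$ count those visited by time $t$. By (e), with probability at least $1-16e^{-4}>1/2$, we have $|W_v(t)-tn_v|\le\sqrt q$ for all $v$ and $t$.

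As long as every visit has produced the value in $z$,
$$
Y_v(t)=Y_v(0)+2W_v(t)\in\big[A(t)-2\sqrt q,\ A(t)+4\sqrt q\big],\qquad A(t)=9(1-t)\sqrt q+tq\ge9\sqrt q .
$$
These bounds imply (12) at the next visit. The claim follows by induction.

Now take $n/(8q)$ disjoint copies, which evolve independently. By the Chernoff bound, at least a $p_0/2$ fraction of them end at $z$, except with probability $e^{-p_0n/(64q)}$. These copies are unchanged in every descendant, so at least $p_0m/6$ edges remain uncut. ∎

These graphs also show that the temperature scale $d^2$ of Section 3.4 is sharp when $n/d$ is large. From $L_\lambda(p_I)\le L_\lambda(U)$ we get $\mathrm{KL}(p_I\|U)\le nd/\lambda$. Apply the entropy inequality $P(\mathcal A)\log(1/Q(\mathcal A))\le\mathrm{KL}(P\|Q)+\log2$ to the joint laws of $(x,I)$. It shows that a filtered sample from $p_I$ cuts more than $(1-c)m$ edges with probability at most $(d^2/\lambda+d/n)/c$.

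### 4.3 Role of the order and of homogeneity

If either hypothesis is removed, the success probability can be exponentially small in $n$, even on dense instances.

**Proposition 3.** *Let $x\sim U$. For infinitely many $n$ the following hold.*

1. *There are a graph with $m=5n^2/16$ edges and a fixed order $I$ such that $\operatorname{cut}(T_I(x))\le\operatorname{MaxCut}-m/5$ with probability at least $1-2e^{-n/16}$.*
2. *There is a polynomial of degree two with $\|f\|_*\le2n^2$ such that, for a random order, $f(T_I(x))\ge f^*+n^2/16$ with probability at least $1-2ne^{-n/800}$.*

*Proof.* 1) Take the complete tripartite graph with parts $V_1,V_2,V_3$ of sizes $q,q,2q$, where $q$ is odd. Visit the parts in this order. All vertices of $V_1$ see the same odd sum, so they receive the same sign. By (d), $|\sum_{V_3}x_i|<q$ except with probability $2e^{-q/4}$. In that case all of $V_2$ receives the opposite sign. The cut then has $3q^2$ edges, whatever happens on $V_3$. Separating $V_3$ from the rest cuts $4q^2$ of the $5q^2$ edges.

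2) Let $n>40$ be divisible by $4$, and let $V_+$ be a set of $3n/4$ coordinates. Take
$$
f(x)=-\tfrac12M(x)^2-\sum_ih_ix_i,
$$
reduced to multilinear form, with $h_i=n/8$ on $V_+$ and $h_i=-n/2$ elsewhere. Then $\|f\|_*\le2n^2$. Let $\zeta_i$ be the sign of $h_i$. By (d), except with probability $2ne^{-n/800}$,
$$
\sum_{l\le j}\zeta_{i_l}\ge-\frac n{20}\quad\text{and}\quad\sum_{l>j}x_{i_l}\ge-\frac n{20}\qquad\text{for all }0\le j<n .
$$

Suppose that all visited coordinates of $V_+$ have received $+1$ so far. Then the current value of $M$ is at least $-n/10$. If the next coordinate $i$ lies in $V_+$, it sees $-\partial_if\ge-n/10-1+n/8>0$ and also receives $+1$. By induction, the output equals $+1$ on $V_+$.

Among such points, $f$ is a concave function of the sum of the remaining coordinates. It is therefore at least $\min\{f(\mathbf 1),f(\zeta)\}=-15n^2/32$. On the other hand, $f(-\mathbf 1)=-17n^2/32$. ∎

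## 5 Conclusion

For homogeneous objectives, one pass of local search in random order turns a faint bias toward a good point into nearly the full value of that point. Uniform restarts supply such a bias often enough to give an approximation scheme, and we determined the worst-case exponent for quadratic forms. For MCPG on MaxCut, the same estimate shows that the filter removes most of the cost of clipping and raises the usable temperature from order $d$ to order $d^2$.

The results have three limits. They are informative only for large degree, so they do not explain the performance reported in [1] on very sparse graphs. Proposition 1 concerns global minimizers of the loss and does not show that gradient steps find them. Theorem 4 uses real weights of both signs, and we have not shown that the factor $\varepsilon^{-2}$ in Corollary 1 is necessary for unweighted graphs.
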